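# The Approximability of Robust Coupled Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of two types of sensors under a monotone bisubmodular objective, when an adversary may disable τ sensors and change the type of W others. Yu and Küçükyavuz posed this max-min problem and solved its inner minimization. We determine the approximability of the whole problem in the value oracle model, up to a factor $\sqrt{\log n}$, for all parameters outside a degenerate range. Either kind of error alone permits a constant approximation factor. When both occur, the best factor has order $\sqrt{\min\{\tau,W\}}$, unless the limit on wrong types is redundant. We also show that, if a constant fraction of the sensors of each type must work as planned, then $2\min\{\tau,W\}+4$ exact solutions of the inner problem restore a constant factor.

## 1 Introduction

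Bisubmodular functions model diminishing returns when each selected item takes one of two roles. Let $N$ be a set of $n$ locations, and write $3^N$ for the family of ordered pairs of disjoint subsets of $N$. A function $f:3^N\to\mathbb R$ is *bisubmodular* if, for all $X,Y\in 3^N$,

$$f(X)+f(Y)\ge f(X_1\cap Y_1,X_2\cap Y_2)+f\big((X_1\cup Y_1)\setminus(X_2\cup Y_2),\,(X_2\cup Y_2)\setminus(X_1\cup Y_1)\big).$$

Throughout, $f$ is bisubmodular, nondecreasing in both arguments, and given by a value oracle, with $f(\emptyset,\emptyset)=0$. The main example is the joint entropy of the readings of two types of sensors [11].

Yu and Küçükyavuz [18] introduce the following robust problem. We are given integers $0\le B_1'\le B_1$, $0\le B_2'\le B_2$ and $W\ge0$, with $B:=B_1+B_2\le n$. A *plan* is a pair $S\in3^N$ with $|S_1|=B_1$ and $|S_2|=B_2$. An *outcome* of $S$ is a pair $T\in3^{S_1\cup S_2}$ with

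$$|T_1|\ge B_1',\qquad |T_2|\ge B_2',\qquad |T_1\cap S_2|+|T_2\cap S_1|\le W .$$

It lists the sensors that work, by the type actually installed. The task is to find a plan attaining

$$\mathrm{OPT}=\max_S\ \mathrm{val}(S),\qquad \mathrm{val}(S)=\min\{f(T)\mid T\text{ is an outcome of }S\}.\tag{1}$$

The cutting plane algorithm of [18] computes $\mathrm{val}(S)$ exactly. For the outer maximization, that paper suggests the integer L-shaped method [9] and gives no guarantee. We know of no published approximation guarantee for Problem (1).

Earlier guarantees concern related models. Singh et al. [15] and Ohsaka and Yoshida [11] treat coupled placement without errors. Krause et al. [8] introduce worst-case failures for $k$ sensors of one type. For that problem, Orlin et al. [12] obtain a constant factor for $o(\sqrt k)$ failures, and Bogunovic et al. [3] extend this to $k/\mathrm{polylog}\,k$ failures. The bounds in [4, 17] allow more failures, and in [17] a matroid constraint, but they depend on curvature-type parameters of the objective. Park and Bansal [13] study $k$-submodular interdiction, in which the attacker moves first. None of these models lets a sensor change its type.

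To describe our results, let

$$\tau_a=B_a-B_a',\qquad \tau=\tau_1+\tau_2,\qquad t=\min\{\tau,W\},\qquad \overline W=\min\{B_1',B_2\}+\min\{B_2',B_1\}.$$

An outcome with $|T_a|=B_a'$ for $a=1,2$ has at most $\overline W$ sensors of the wrong type. Hence the limit $W$ is redundant when $W\ge\overline W$. For $0<\delta\le1/2$, call the parameters *$\delta$-regular* if

$$B_1'\ge\delta B,\qquad B_2'\ge\delta B,\qquad W\le\overline W-\delta B .$$

An algorithm has *factor* $\alpha$ if its plan has expected value at least $\mathrm{OPT}/\alpha$. We prove that, for fixed $\delta$ and every choice of $\delta$-regular parameters, the best factor attainable in polynomial time lies between

$$\Omega\big(\sqrt{t/\log n}\big)\qquad\text{and}\qquad O\big(1+\sqrt t\big).$$

When $W\ge\overline W$ and $B_1',B_2'\ge\delta B$, the factor is again constant.

In particular, fix the proportions among $B_1,B_2,B_1',B_2',W$, with $B_1',B_2'>0$. Then Problem (1) has a constant factor exactly when $\tau=0$, $W=0$ or $W\ge\overline W$. For all other proportions, including those in the experiments of [18], the best factor is $\sqrt B$ up to $\sqrt{\log n}$.

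Section 2 collects the tools we need. Section 3 describes the adversary's options by eight inequalities. Section 4 gives the approximation algorithms, and Section 5 proves the lower bound. Section 6 shows how an exact solver for the inner problem overcomes that bound. Section 7 lists what remains open.

## 2 Preliminaries

We write $a\in\{1,2\}$ for a type and $b$ for the other type. The functions $f_1=f(\cdot,\emptyset)$ and $f_2=f(\emptyset,\cdot)$ are monotone and submodular. A *pair* is any $U=(U_1,U_2)$ with $U_1,U_2\subseteq N$, not necessarily disjoint. Unions and inclusions of pairs are taken componentwise, and $\bar U=U_1\cup U_2$. The *cost* of a pair is

$$\kappa(U)=\max\{f(T)\mid T\in3^N,\ T\subseteq U\}.$$

Note that $\kappa(T)=f(T)\ge f_a(T_a)$ for $T\in3^N$.

**Lemma 2.1.** *For all pairs $U$ and $U'$, we have $\kappa(U\cup U')\le\kappa(U)+\kappa(U')$. In particular, $\kappa(U)\le f_1(U_1)+f_2(U_2)$.*

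*Proof.* For $T\in 3^N$ with $T\subseteq U\cup U'$, bisubmodularity gives
$$f(T)\le f(T_1\cap U_1,T_2\cap U_2)+f(T_1\setminus U_1,T_2\setminus U_2)\le\kappa(U)+\kappa(U').\qquad\square$$

Submodular functions can be minimized in strongly polynomial time [14]. We use this to minimize ratios $p/q$ over the sets with $q>0$. Here $p\ge0$, the function $q$ is integer-valued and at most $2n+1$, and $p-\mu q$ is submodular for all $\mu\ge0$. Dinkelbach's method [5] starts from any feasible ratio $\mu$. While the minimum of $p-\mu q$ is negative, it replaces $\mu$ by the ratio of a minimizer. The denominators of these minimizers are positive and strictly decreasing, so $O(n)$ minimizations suffice.

Let $g$ be monotone and submodular on a set $V$, with $g(\emptyset)=0$. For nonempty $A\subseteq V$, put
$$\sigma(A)=\min\{g(A')/|A'|\mid\emptyset\ne A'\subseteq A\}.$$
The following polynomial-time procedure orders $V$ and gives each element a *level*. The levels play the role of the densities in the principal partition of a polymatroid [6].

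> **Algorithm 1: Balanced Greedy**
>
> 1. Set $A\leftarrow\emptyset$.
> 2. While $A\neq V$, choose $i\notin A$ maximizing $\sigma(A\cup\{i\})$, append $i$ to $A$, and set $y(i)\leftarrow\sigma(A)$.

The levels are nonincreasing along the order, because $\sigma$ is nonincreasing under inclusion.

**Lemma 2.2.** *The levels have the following properties.*

*(a) For nonempty $A$, we have $g(A)\ge|A|\min_{i\in A}y(i)$. Hence, if $g(A)\le v$ and $s>0$, at most $s$ members of $A$ have level greater than $v/s$.*

*(b) Let $\lambda\ge0$ and $H=\{i\mid y(i)>\lambda\}$. Every $A\subseteq V\setminus H$ satisfies $g(A)\le\lambda(|H|+|A|)$.*

*Proof.* For (a), apply the definition of $\sigma$ to the shortest prefix that contains $A$. The second claim follows by applying the first to the members of level greater than $v/s$.

For (b), note that $H$ is a prefix. By the greedy rule, $\sigma(H\cup\{i\})\le\lambda$ for each $i\in A$. So some nonempty $A_i\subseteq H\cup\{i\}$ has $g(A_i)\le\lambda|A_i|$, and (a) forces $i\in A_i$.

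The function $\varphi(Z)=g(Z)-\lambda|Z\cap H|$ is submodular. It is nonnegative by (a) and monotonicity, and therefore subadditive. Since $\varphi(A_i)\le\lambda$, we get $\varphi(\bigcup_iA_i)\le\lambda|A|$. Thus $g(A)\le g(\bigcup_iA_i)\le\lambda|A|+\lambda|H|$. ∎

## 3 Trap Inequalities and a Full Description of the Adversary

**Definition 3.1.** A pair $U$ *traps* a plan $S$ if some outcome $T$ of $S$ satisfies $T\subseteq U$.

If $U$ traps $S$, then $\mathrm{val}(S)\le\kappa(U)$. We will bound OPT by combining the worst outcomes of a few plans into a cheap pair that traps an optimal plan. For this we need a test for trapping. Given $S$ and $U$, put
$$d_a=|S_a\setminus U_a|,\qquad e_a=|S_a\setminus\bar U|\le d_a .$$

**Proposition 3.2.** *The pair $U$ traps $S$ if and only if the following eight* trap inequalities *hold:*

$$
\begin{aligned}
e_1+e_2&\le\tau, &&&&(2a)\\
|\bar S\setminus U_a|&\le B-B_a', &&a=1,2, &&(2b)\\
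d_a&\le\tau_a+W, &&a=1,2, &&(2c)\\
2d_a+e_b&\le\tau+\tau_a+W, &&a=1,2, &&(2d)\\
d_1+d_2&\le\tau+W. &&&&(2e)
\end{aligned}
$$

*If $W\ge\overline W$, then (2a) and (2b) suffice.*

*Proof.* Suppose that $u_a\le|S_b\cap U_a|$ sensors of $S_b$ are to receive type $a$, for $a=1,2$. The largest number of sensors of $S_a$ that can then keep type $a$ inside $U_a$ is $\min\{B_a-d_a,\ B_a-e_a-u_b\}$. Therefore $U$ traps $S$ exactly when there are integers $u_1,u_2$ such that, for $a=1,2$,

$$u_a\ge0,\qquad u_a\ge d_a-\tau_a,\qquad u_a-u_b\ge e_a-\tau_a,\tag{3}$$
$$u_a\le|S_b\cap U_a|,\qquad u_1+u_2\le W.\tag{4}$$

Adding the last inequality of (3) over both types gives (2a). So assume (2a). Every solution of (3) satisfies
$$u_a\ge u_a^0:=\max\{0,\ d_a-\tau_a,\ e_a+d_b-\tau\}.$$
Moreover, $u^0$ solves (3). Indeed, adding $e_a-\tau_a$ to the three terms of $u_b^0$ gives
$$e_a-\tau_a,\qquad e_a+d_b-\tau,\qquad d_a-\tau_a+(e_1+e_2-\tau),$$
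and each is at most $u^0_a$. It remains to decide when $u^0$ satisfies (4).

The condition $d_a-\tau_a\le|S_b\cap U_a|$ is (2b). The condition on the third term always holds, because $e_a+d_b-\tau\le d_b-e_b\le|S_b\cap U_a|$. Expanding $u_1^0+u_2^0\le W$ gives (2c)–(2e), together with $e_a+d_b-\tau\le W$ and $e_1+e_2+d_1+d_2-2\tau\le W$. These last conditions follow from (2a) and (2e).

Finally, let $W\ge\overline W$ and assume (2a) and (2b). Apply the first part with $W$ replaced by $2B$, which makes (2c)–(2e) trivial. Shrink the resulting pair $T$ until $|T_a|=B_a'$ for both types. It then has at most $\overline W$ sensors of the wrong type. ∎

Every outcome $T$ of $S$ traps $S$. So (2c) and (2d) bound the number of sensors that work as planned:

$$|S_a\cap T_a|\ \ge\ m_a:=B_a'-\min\{W,\ (W+\tau_b)/2\}.\tag{5}$$

## 4 Approximation Algorithms

We first assume $m_1,m_2>0$ and put
$$\gamma=\frac{B+B_1}{m_1}+\frac{B+B_2}{m_2}.$$

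The algorithm selects locations for each type separately and then resolves the conflicts. There may be many conflicts, but all except $2t$ of them can be resolved at a constant loss.

> **Algorithm 2: Four Plans**
>
> 1. For $a=1,2$, run Algorithm 1 for $f_a$ on $N$, and let $C_a$ consist of the first $B_a$ locations. Let $P^a$ be any plan whose type-$a$ set is $C_a$. Put $D=C_1\cap C_2$.
> 2. Among all $Y_1,Y_2\subseteq D$ that make the denominator positive, choose a pair $Y$ minimizing
> $$\frac{f_1(Y_1)+f_2(Y_2)}{2t+1-|D\setminus\bar Y|}.$$
> Put $X=D\setminus\bar Y$ and $A_a=C_a\setminus(X\cup Y_a)$.
> 3. Give each $i\in X$ a type $a$ maximizing $f_a(\{i\})$. Let $P^3$ be the induced plan.
> 4. Run Algorithm 1 for $f_1$ and $f_2$ on $X$, obtaining levels $y_1$ and $y_2$. Give each $i\in X$ a type $a$ maximizing $y_a(i)$. Let $P^4$ be the induced plan.
> 5. Output $P^1,P^2,P^3,P^4$.

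The plan *induced* by a partition $(X_1,X_2)$ of $X$ is any plan $S$ with $A_a\cup X_a\subseteq S_a$ for both types. It exists because $A_1,A_2,X$ are disjoint, $A_a\cup X\subseteq C_a$, and $n\ge B$.

Step 2 is a ratio problem of the kind described in Section 2. Indeed, with $Z=D\setminus Y_2$, the function $f_1(Y_1)+f_2(D\setminus Z)+\mu|Z\setminus Y_1|$ is submodular in $(Y_1,Z)$ on two copies of $D$. So the algorithm runs in polynomial time. By construction, $|X|\le2t$.

The next lemma reduces Problem (1) to the choice of types on $X$ and the single inequality (2e).

**Lemma 4.1.** *Let $\rho\ge\max\{\mathrm{val}(P^1),\mathrm{val}(P^2)\}$. There is a partition $(X_1^*,X_2^*)$ of $X$ such that $\mathrm{OPT}\le(10+\gamma)\rho+\kappa(U)$ for every pair $U$ satisfying*

$$\sum_{a=1}^2|(A_a\cup X_a^*)\setminus U_a|\le\tau+W.\tag{6}$$

*Proof.* Let $S^*$ be an optimal plan, and choose the partition so that $S_a^*\cap X\subseteq X_a^*$. Let $T^a$ be a worst outcome of $P^a$, and put $O_a=\bar S^*\setminus C_a$.

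Let $\lambda_a$ be the level of the last element of $C_a$ in Step 1. By (5) and Lemma 2.2(a), we have $\rho\ge f_a(T^a_a\cap C_a)\ge m_a\lambda_a$. By Lemma 2.2(b), we have $f_a(O_a)\le\lambda_a(B_a+B)$. Hence the pair $U^0=O\cup T^1\cup T^2$ has cost at most $(2+\gamma)\rho$.

We claim that $S^*$ and $U^0$ satisfy (2a)–(2d). Put $E=D\setminus(\bar T^1\cup\bar T^2)$. Then
$$\bar S^*\setminus\bar U^0\subseteq E,\qquad \bar S^*\setminus U_a^0\subseteq C_a\setminus T_a^a .$$
All sensors of $P^1$ in $E$ fail in $T^1$, so $|E|\le\tau$. This gives (2a). Next let $k_a=|C_a\setminus T_a^a|$. For $(S^*,U^0)$, the left sides of (2b), (2c) and (2d) with index $a$ are at most $k_a$, $k_a$ and $2k_a$. For $(P^a,T^a)$, they are at least these numbers. Since $T^a$ traps $P^a$, the claim follows. It also holds for every pair containing $U^0$.

Suppose that $|E|>t$. As $|E|\le\tau$, we have $t=W$. The sets $S_1^*\setminus U_1^0$ and $S_2^*\setminus U_2^0$ are disjoint and lie in the union of $C_1\setminus T_1^1$ and $C_2\setminus T_2^2$. Both of the latter sets contain $E$. Therefore
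$$d_1+d_2\le k_1+k_2-|E|\le\tau+2W-|E|\le\tau+W .$$
So $U^0$ traps $S^*$, and $\mathrm{OPT}\le(2+\gamma)\rho$.

Now suppose that $|E|\le t$. The sets $D\cap(T_a^1\cup T_a^2)$ are feasible in Step 2, with ratio at most $4\rho/(t+1)$. Thus
$$\kappa(Y)\le f_1(Y_1)+f_2(Y_2)\le(2t+1)\frac{4\rho}{t+1}\le8\rho .$$
We also have $S_a^*\setminus(O_a\cup Y_a)\subseteq A_a\cup X_a^*$. So (6) implies (2e) for $S^*$ and $U^0\cup Y\cup U$. This pair traps $S^*$, and its cost is at most $(10+\gamma)\rho+\kappa(U)$. ∎

**Theorem 4.2.** *If $m_1,m_2>0$, then the plans of Algorithm 2 satisfy*
$$\mathrm{OPT}\le\big(12+\gamma+6\sqrt t\big)\max_{1\le j\le4}\mathrm{val}(P^j).$$

*Proof.* Let $\rho$ be the maximum, and let $T^3,T^4$ be worst outcomes of $P^3,P^4$. If $X=\emptyset$, apply Lemma 4.1 with $U=T^3$. Otherwise put $s=\sqrt{|X|}$.

For $j=3,4$, let $K^j\subseteq X$ be the set of locations where the sensor of $P^j$ works with its planned type in $T^j$. With $z=\sum_a|A_a\setminus(T_a^3\cup T_a^4)|$, inequality (2e) gives

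$$z+|X|-|K^j|\le\tau+W,\qquad j=3,4.\tag{7}$$

Let $L=\{i\in X\mid y_1(i),y_2(i)\le\rho/s\}$. Lemma 2.2(b) gives $f_a(L)\le\rho|X|/s=s\rho$, so $\kappa(L,L)\le2s\rho$.

By Step 4, each location in $K^4\setminus L$ has level greater than $\rho/s$ in its planned type. Lemma 2.2(a) then gives $|K^4\setminus L|\le2s$. By Step 3, each $i\in K^3$ satisfies $f_1(\{i\})\le\rho$ and $f_2(\{i\})\le\rho$.

Choose $M\subseteq K^3\setminus L$ with $|M|=\min\{|K^3\setminus L|,|K^4\setminus L|\}$. Then $\kappa(M,M)\le2s\rho$ and $|L\cup M|\ge\min\{|K^3|,|K^4|\}$. By (7), the pair
$$U=T^3\cup T^4\cup(L,L)\cup(M,M)$$
satisfies (6) for every partition of $X$. Its cost is at most $(2+4\sqrt{2t})\rho$, and Lemma 4.1 finishes the proof. ∎

When both $\tau$ and $W$ are large, $m_a$ need not be positive. The next two propositions cover this range.

**Proposition 4.3.** *Let $B'=\min\{B_1',B_2'\}\ge1$. For every $W$, a deterministic polynomial-time algorithm has factor $O(\sqrt B+B/B')$.*

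*Proof.* Let $y_a$ be the levels of $f_a$ on $N$, and let $s=\min\{\lceil\sqrt B\rceil,B'\}/5$. For $v\ge0$, define pairs $L(v)$ and $M(v)$ by
$$L_a(v)=\{i\mid y_a(i)\le v/s\},\qquad M_a(v)=\{i\mid f_a(\{i\})\le v\}.$$
Say that a plan $S$ *certifies* $v$ if $(S,M(v))$ violates a trap inequality, or if $(S,L(v))$ violates one by more than $4s$.

Each left side in (2) has one term for each $i\in\bar S$. A nonzero term equals 1 or 2, and it vanishes as soon as $i$ enters a suitable one of $U_1,U_2$. In particular, the left sides are linear in the incidence vector of $S$. So sixteen assignment problems decide whether some plan certifies $v$.

If $S$ certifies $v$, then $\mathrm{val}(S)>v$. To see this, let $T$ be an outcome with $f(T)\le v$. Then $T\subseteq M(v)$, and $|T_a\setminus L_a(v)|\le s$ by Lemma 2.2(a). So $M(v)$ violates no inequality, and $L(v)$ violates none by more than $4s$.

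The pairs $L(v)$ and $M(v)$ grow with $v$. They are constant on the half-open intervals between the breakpoints $0$, $f_a(\{i\})$ and $sy_a(i)$. No plan certifies the largest breakpoint. Let $v^*$ be the least breakpoint that no plan certifies. Output a plan that certifies the preceding breakpoint, or any plan if $v^*=0$. This plan certifies every $v<v^*$, so its value is at least $v^*$.

It remains to bound OPT. We have $|N\setminus L_a(v^*)|<B$, since a plan inside this set would violate (2b) by $B_a'>4s$. For an optimal plan $S^*$, put $U_a=L_a(v^*)\cap\bar S^*$. Lemma 2.2(b) gives $\kappa(U)\le4Bv^*/s$.

The pair $U$ violates each trap inequality for $S^*$ by at most $4s$, and $M(v^*)$ violates none. While an inequality is violated, some location has a positive term under $U$ and a zero term under $M(v^*)$. Adding this location to a suitable $U_a$ removes the term and raises the cost by at most $v^*$. After at most $8\cdot4s$ additions, $U$ traps $S^*$. Hence $\mathrm{OPT}\le(32s+4B/s)v^*$. ∎

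**Proposition 4.4.** *Let $B'=\min\{B_1',B_2'\}\ge1$ and $W\ge\overline W$. In polynomial time one can find two plans, one of which has value at least $\mathrm{OPT}/(2+4B/B')$.*

*Proof.* Let $G_a$ consist of the first $B$ locations in the order of Algorithm 1 for $f_a$, and let $\lambda_a$ be the last of their levels. Take any plan that occupies $G_a$, and let $T^a$ be its worst outcome. Let $\rho$ be the larger of the two values. Then $\rho\ge B'\lambda_a$ by Lemma 2.2(a).

For an optimal plan $S^*$, put $O_a=\bar S^*\setminus G_a$ and $U=O\cup T^1\cup T^2$. Lemma 2.2(b) gives $f_a(O_a)\le2B\lambda_a$, so $\kappa(U)\le(2+4B/B')\rho$. Moreover, $\bar S^*\setminus\bar U\subseteq G_1\setminus\bar T^1$ and $\bar S^*\setminus U_a\subseteq G_a\setminus T_a^a$. Thus (2a) and (2b) hold, and $U$ traps $S^*$. ∎

We can now state the upper bound in full.

**Theorem 4.5.** *For $\delta$-regular parameters, a deterministic polynomial-time algorithm outputs at most four plans, one of which has value at least $\mathrm{OPT}/\alpha$, where*
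$$\alpha=O\big(1/\delta+\sqrt{t/\delta}\big).$$
*If instead $B_1',B_2'\ge\delta B$ and $W\ge\overline W$, the same holds with $\alpha=O(1/\delta)$. In both cases, choosing one of the plans uniformly at random gives factor at most $4\alpha$.*

*Proof.* The second statement is Proposition 4.4. For the first, use Proposition 4.3 if $t\ge\delta B/2$. Suppose that $t<\delta B/2$. If $t=W$, then $m_a\ge B_a'-W\ge\delta B/2$. If $t=\tau$, then $W\le\overline W-\delta B\le2B_a'+\tau_a-\delta B$, and so
$$m_a\ge B_a'-\frac{W+\tau_b}{2}\ge\frac{\delta B-\tau}{2}\ge\frac{\delta B}{4}.$$
Hence $\gamma\le12/\delta$, and Theorem 4.2 applies. ∎

## 5 A Lower Bound for All Regular Parameters

We build instances in which only (2e) restricts the adversary. The following lemma provides the slack needed in the other inequalities.

**Lemma 5.1.** *For $\delta$-regular parameters, put $w_a=\min\{B_a',B_b\}$ and $h_a=\min\{W,\ w_a,\ (W+\tau_b)/2\}$. Then $h_a\ge\delta t$ and $h_1+h_2\ge W+\delta t/2$.*

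*Proof.* We have $h_a\ge\min\{W/2,\delta B\}\ge\delta t$. This also settles the second claim when $h_1$ or $h_2$ equals $W$.

If both minima are attained by the second term, their sum is $\overline W\ge W+\delta B$. If both are attained by the third term, their sum is $W+\tau/2$. In the remaining case, the sum is $w_a+(W+\tau_a)/2$ for some $a$. Since $w_b\le w_a+\tau_a$, this is at least $(\overline W+W)/2\ge W+\delta B/2$. ∎

The construction uses the rank functions with a hidden cheap set due to Svitkina and Fleischer [16] and Goemans et al. [7].

**Theorem 5.2.** *Fix $\delta$-regular parameters, any $n\ge B$, and an integer $1\le\beta\le\delta t/1000$. Consider a randomized algorithm whose value queries and output plans number at most $Q$ in total. There is an entropy function $f$ for which, with probability at least $1-2Q\,2^{-\beta}$, every output plan $S$ satisfies*
$$\mathrm{val}(S)\le20\sqrt{\beta/(\delta t)}\ \mathrm{OPT}.$$
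*Consequently, every algorithm that makes polynomially many queries has factor $\Omega(\sqrt{\delta t/\log n})$.*

*Proof.* Put $c=\lfloor\delta t/5\rfloor\ge200\beta$ and $r=\lfloor\sqrt{c\beta/12}\rfloor$. Then
$$4\beta\le r\le c/4,\qquad 2\beta/r\le20\sqrt{\beta/(\delta t)}.$$
Let $q_a=\tau_a+\lfloor h_a\rfloor\le B_a$. By Lemma 5.1, we have $q_a\ge c$ and
$$q_1+q_2\ge\tau+W+\delta t/2-1\ge\tau+W+c+r .$$
So there are disjoint sets $Z,F_1,F_2\subseteq N$ with
$$|Z|=c,\qquad|F_a|+c\le q_a,\qquad|F_1|+|F_2|+c=\tau+W+r .$$

*The instance.* Independently place each location of $Z$ in $Z_1$ with probability $p=2r/c$, in $Z_2$ with probability $p$, and otherwise in neither. Define
$$g_a(A)=\min\{|A|,\ r,\ \beta+|A\setminus Z_a|\}\quad(A\subseteq Z),\qquad f(T)=\sum_{a=1}^2\big(g_a(T_a\cap Z)+r\,|T_a\cap F_a|\big).$$

Over a sufficiently large finite field $\mathbb F$, the function $g_a$ is the rank function of a family of vectors in $\mathbb F^r$. The vectors indexed by $Z_a$ are generic in a subspace of dimension $\beta$, and the others are generic.

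Let a type-$a$ sensor in $Z$ read the inner product of its vector with a uniform random $\omega_a\in\mathbb F^r$. Let a type-$a$ sensor in $F_a$ read its own uniform element of $\mathbb F^r$. All these random vectors are independent, and all other readings are constant. Then $f$ is the joint entropy in base $|\mathbb F|$. It is monotone and submodular over every partition of $N$, and hence bisubmodular [1].

*A good plan.* Since $|F_a|+c\le B_a$, there is a plan $S$ with $Z\subseteq\bar S$ and $F_a\cup Z_b\subseteq S_a$ for both types. By (2e), in every outcome at least $r$ sensors in $F_1\cup F_2\cup Z$ work with their planned types. If one of them lies in $F_1\cup F_2$, the value is at least $r$. Otherwise they all lie in $Z$, and those of type $a$ avoid $Z_a$. The two functions $g_a$ then sum to at least $r$. Thus $\mathrm{OPT}\ge r$.

*A fixed plan is bad.* Let $S$ be a plan chosen independently of $Z_1,Z_2$. Let $a(i)$ be its type at $i$, with $a(i)=1$ if $i\notin\bar S$. The number of $i\in Z$ with $i\in Z_{a(i)}$ is binomial with mean $2r$. By the Chernoff bound, it is at least $r$ except with probability $e^{-r/4}\le2^{-\beta}$.

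Assume that it is at least $r$, and put $U_a=N\setminus(F_a\cup(Z\setminus Z_a))$. Then
$$d_1+d_2\le|F_1|+|F_2|+c-r=\tau+W,$$
which is (2e). Since $N\setminus\bar U\subseteq Z$ and $c\le\tau$, inequality (2a) holds. Since $|N\setminus U_a|\le q_a$, the left sides of (2b), (2c) and (2d) are at most $q_a$, $q_a$ and $2q_a$. These inequalities hold because $h_a\le B_b$, $h_a\le W$ and $2h_a\le W+\tau_b$, respectively. So $U$ traps $S$, and
$$\mathrm{val}(S)\le g_1(Z_1)+g_2(Z_2)\le2\beta .$$

*A fixed query reveals nothing.* Let $f^0$ be the function obtained when $Z_1=Z_2=\emptyset$. Given $A\subseteq Z$, fix $A'\subseteq A$ of size $\min\{|A|,r\}$. If $|A'\cap Z_a|\le\beta$, then $g_a(A)=\min\{|A|,r\}$. Since $rp\le\beta/6$, this condition fails with probability at most $(erp/\beta)^\beta\le2^{-\beta}$. So $f$ and $f^0$ differ on a fixed query with probability at most $2\cdot2^{-\beta}$.

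Now fix the algorithm's random bits and run it on $f^0$. This determines its queries and output plans. With probability at least $1-2Q\,2^{-\beta}$ over $Z_1,Z_2$, the run on $f$ is identical and every output plan has value at most $2\beta$. Averaging over the random bits yields one function $f$ with the stated property.

For the last assertion, take $\beta=\lceil\log_2(2Qn)\rceil$, so that the exceptional probability is at most $1/n$. If this $\beta$ exceeds $\delta t/1000$, the assertion is trivial. ∎

The list in Theorem 4.5 cannot be replaced by one deterministically chosen plan, even when $t=0$.

**Proposition 5.3.** *Let $W=0$, $\tau_1=\tau_2=c$ and $B_1',B_2'\ge c$. A deterministic algorithm that makes at most $Q\ge2$ queries and outputs one plan has factor $\Omega(\sqrt{c/\log Q})$.*

*Proof.* Let $\beta=\lceil\log_2(Q+1)\rceil+2$. We may assume $\beta\le c/200$. Define $r$, $p$ and $f$ as above, now with $|Z|=c+r$ and $F_1=F_2=\emptyset$. Choose a type $a$ uniformly, put each location of $Z$ in $Z_a$ with probability $p$, and let $Z_b=\emptyset$. A plan with $Z\subseteq S_b$ has value at least $r$.

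Let $S$ be the output on $f^0$. Since $|Z|\le2c$, we have $|S_b\cap Z|\le c$ with probability at least $1/2$. Except with probability $(Q+1)2^{-\beta}\le1/4$, the output on $f$ is also $S$ and $|Z_a|\ge r$. So all three events hold for some $f$. Disabling the sensors in $S_b\cap Z$ and in $S_a\cap(Z\setminus Z_a)$ then gives an outcome of value at most $\beta$. ∎

## 6 A Decomposition Algorithm with Exact Subproblems

Suppose now that we can compute a worst outcome of any plan, for instance by the cutting plane algorithm of [18]. We show that a few such computations remove the term $\sqrt t$ from Theorem 4.2.

The algorithm below is a follow-the-leader method. The use of online learning for robust optimization is standard; see Ben-Tal et al. [2]. The ingredient specific to our problem is the second subproblem in each round, which lets us work with integral plans throughout.

> **Algorithm 3: Solve, Switch, Solve**
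>
> 1. Perform Steps 1 and 2 of Algorithm 2, and evaluate $P^1$ and $P^2$. Set $c_1(i)=c_2(i)=0$ for all $i\in X$.
> 2. For $j=1,\dots,t+1$:
>    - Give each $i\in X$ a type $a$ maximizing $c_a(i)$. Compute a worst outcome $T$ of the induced plan.
>    - Switch the type of every $i\in X$ that works with its planned type in $T$. Compute a worst outcome $T'$ of the new induced plan.
>    - Put $U^j=T\cup T'$. For each $i\in X$ and each type $a$ with $i\notin U_a^j$, increase $c_a(i)$ by one.
> 3. Output the best plan evaluated.

**Theorem 6.1.** *If $m_1,m_2>0$, then Algorithm 3 solves $2t+4$ inner problems, does polynomial additional work, and outputs a plan of value at least $\mathrm{OPT}/(12+\gamma)$.*

*Proof.* Let $\rho$ be the value of the output, and fix a round $j$. For $i\in X$, let $\xi_i=0$ if $i$ works with its planned type in $T$, and let $\xi_i=1$ otherwise. Define $\xi_i'$ in the same way from the second plan and $T'$. With $z_j=\sum_a|A_a\setminus U_a^j|$, averaging (2e) over the two plans gives

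$$z_j+\sum_{i\in X}\frac{\xi_i+\xi_i'}{2}\le\tau+W.\tag{8}$$

Let $\Phi_i=\max\{c_1(i),c_2(i)\}$, with $1/2$ added when the two counters are equal. We claim that $\Phi_i$ grows by at most $(\xi_i+\xi_i')/2$ in this round. Let $a$ be the type of $i$ in the first plan, so that $c_a(i)\ge c_b(i)$.

- If $i\notin U_a^j$, then $i$ is not switched and $\xi_i=\xi_i'=1$. The maximum grows by one, and no new tie appears.
- If $i\in U_a^j\setminus U_b^j$, then $\xi_i+\xi_i'\ge1$, because $\xi_i=0$ would switch $i$ to type $b$. Only $c_b(i)$ grows. This either breaks a tie or leaves the maximum unchanged, so $\Phi_i$ grows by at most $1/2$.
- If $i\in U_1^j\cap U_2^j$, neither counter changes.

Initially $\sum_i\Phi_i=|X|/2\le t$. Let $(X_1^*,X_2^*)$ be the partition of Lemma 4.1. Summing (8) over the rounds and using the final counters, we obtain

$$\sum_{j=1}^{t+1}\sum_{a=1}^2|(A_a\cup X_a^*)\setminus U_a^j|=\sum_jz_j+\sum_a\sum_{i\in X_a^*}c_a(i)\le\sum_jz_j+\sum_{i\in X}\Phi_i\le(t+1)(\tau+W)+t .$$

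The $t+1$ summands on the left are integers, so one of them is at most $\tau+W$. The corresponding pair $U^j$ satisfies (6) and has cost at most $2\rho$. Lemma 4.1 gives $\mathrm{OPT}\le(12+\gamma)\rho$. ∎

For example, let $B_1',B_2'\ge2\delta B$ and $W\le\frac12\min\{B_1',B_2'\}$. These parameters are $\delta$-regular, so polynomially many value queries cannot improve on order $\sqrt{\delta t/\log n}$. Algorithm 3 has factor at most $12+3/\delta$.

## 7 Concluding Remarks

For regular parameters, the difficulty of robust coupled sensor placement is governed by the smaller of the two error budgets. Up to a constant factor, the problem with $m_1,m_2=\Omega(B)$ reduces to choosing types at no more than $2\min\{\tau,W\}$ locations. Value queries settle this choice only within a square-root factor, whereas exact bisubmodular minimization settles it within a constant. Some constant loss is unavoidable even then, since the case $\tau=W=0$ contains cardinality-constrained submodular maximization [10].

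Several questions remain open. Our bounds differ by $\sqrt{\log n}$. In the window $\overline W-\delta B<W<\overline W$, we have upper bounds but no classification. Theorem 6.1 needs $m_1,m_2>0$, which fails for the experimental parameters of [18], although Theorems 4.5 and 5.2 cover them with $\delta=1/12$ for large $n$. Finally, the entropy functions of Theorem 5.2 have exponentially large sample spaces, so the lower bound does not apply to algorithms that read a data table of polynomial size.

## References

1. K. Ando, S. Fujishige, and T. Naitoh. A characterization of bisubmodular functions. *Discrete Mathematics* 148, 1996.
2. A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor. Oracle-based robust optimization via online learning. *Operations Research* 63, 2015.
3. I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher. Robust submodular maximization: A non-uniform partitioning approach. *ICML*, 2017.
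4. I. Bogunovic, J. Zhao, and V. Cevher. Robust maximization of non-submodular objectives. *AISTATS*, 2018.
5. W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13, 1967.
6. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5, 1980.
7. M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
8. A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *Journal of Machine Learning Research* 9, 2008.
9. G. Laporte and F. V. Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters* 13, 1993.
10. G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3, 1978.
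11. N. Ohsaka and Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. *NIPS*, 2015.
12. J. B. Orlin, A. S. Schulz, and R. Udwani. Robust monotone submodular function maximization. *Mathematical Programming* 172, 2018.
13. S. Park and M. Bansal. $k$-Submodular interdiction problems under distributional risk-receptiveness and robustness: Application to machine learning. arXiv:2406.13023, 2024.
14. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B* 80, 2000.
15. A. Singh, A. Guillory, and J. Bilmes. On bisubmodular maximization. *AISTATS*, 2012.
16. Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40, 2011.
17. V. Tzoumas, A. Jadbabaie, and G. J. Pappas. Resilient non-submodular maximization over matroid constraints. arXiv:1804.01013, 2018.
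18. Q. Yu and S. Küçükyavuz. A polyhedral approach to bisubmodular function minimization. arXiv:2003.06036, 2020.
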